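# Sharp Sample-Size Thresholds For Online Bootstrap Inference In Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online bootstrap of Ramprasad et al. (2023) attaches confidence intervals to Gradient TD (GTD) learning at a cost linear in the number of features. We determine how long a trajectory it needs, in terms of the smallest singular value $\sigma$ of the TD matrix. With steps $\alpha_0t^{-\eta}$, the threshold is exactly $\sigma^{-p(\eta)}$, where $p(\eta)=\max\{2/(2\eta-1),\,2(1+\eta)/(1-\eta)\}$. This exponent is 14 at $\eta=3/4$ and is never below $4+2\sqrt5$. Among monotone square-summable schedules in which the auxiliary iterate moves at least as fast as the parameter, the best exponent is 6. Below these thresholds, nominal 95% intervals have arbitrarily small coverage on a correctly specified example with three recurrent states. Reversing the two time scales, with block multipliers, gives uniformly valid inference as soon as $n\sigma^2\to\infty$, even under misspecification. No method gives valid shrinking intervals under a weaker condition.

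## 1 Introduction

In reinforcement learning, a policy often has to be evaluated from a trajectory collected under another policy. GTD learning (Sutton et al., 2009) does this online, using $O(d)$ operations per transition for $d$ features. Ramprasad et al. (2023) proposed to quantify its uncertainty by running randomly reweighted copies of the recursion, extending the method of Fang et al. (2018) to Markov data.

Their analysis fixes the problem and lets the sample size $n$ grow. Off-policy, however, the TD matrix can be nearly singular even when the features are well conditioned, the chain mixes quickly and the discount factor is moderate (Kolter, 2011). If its smallest singular value is $\sigma$, the worst-case asymptotic standard error has order $1/(\sigma\sqrt n)$. One might therefore expect the intervals to be reliable once $n\gg\sigma^{-2}$. We show that they need far more data, and we identify the change in the algorithm that removes the gap.

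### Contributions

Write $\alpha_t$ for the step size of the parameter and $\beta_t$ for that of the auxiliary iterate. Our results are summarized below.

| Step sizes | Valid when | Lower bound |
|---|---|---|
| $\alpha_t=\beta_t=\alpha_0t^{-\eta}$ (Theorem 4.2) | $n\sigma^{p(\eta)}\to\infty$ | Fails if $n\sigma^{p(\eta)}\to0$ |
| Best conventional schedule, $\alpha_t\le\beta_t$ (Theorem 4.3) | $n\sigma^6/\log^4n\to\infty$ | Fails if $n\sigma^6$ is small |
| Reversed time scales, $\alpha_t\gg\beta_t$ (Theorem 4.4) | $n\sigma^2\to\infty$ | Necessary for any method (Proposition 4.1) |

The first two rows concern correctly specified problems, on which the bootstrap is consistent for each fixed $\sigma$. The third row also allows misspecification.

### Related Work

Independent multipliers can be inconsistent when the noise at the solution is serially correlated (Liu et al., 2023; Zeng et al., 2026), so Theorem 4.2 of Ramprasad et al. needs an additional assumption. Liu et al. (2023) and Samsonov et al. (2025) give consistent block methods. Our lower bounds have a different cause, since the noise in our example is a martingale difference sequence.

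Hu et al. (2024) prove a central limit theorem for two-time-scale methods under Markov noise. Butyrin et al. (2025) give Gaussian approximation rates that cover GTD. Both treat a fixed problem with the conventional ordering of time scales. The closest lower bounds are those of Cai et al. (2026) and Belomestny et al. (2026). They exhibit errors of order $n^{1/2-\eta}$ in the normal approximation of a fixed problem. The step-size bias caused by Markov noise, which drives our example, was analyzed by Huo et al. (2022).

For point estimation, Raj et al. (2022) obtain $O(1/n)$ optimization rates for GTD that do not involve the strong convexity parameter, and Na and Lee (2026) treat singular matrices by regularization. Taking smaller steps on the strongly concave side of a saddle point problem is also a known device (Chambolle and Pock, 2011). We claim neither this device nor the estimation rate $1/(\sigma\sqrt n)$ as new. Our contributions are the thresholds for inference. Letting $\sigma$ shrink with $n$ follows the literature on weak instruments (Staiger and Stock, 1997; Dufour, 1997).

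Section 2 describes the setting, and Section 3 the method. Section 4 states the results and Section 5 discusses their scope. The supplementary material contains all proofs.

## 2 Background

### 2.1 Off-Policy Evaluation With GTD Learning

We observe transitions $X_t=(s_{t-1},a_{t-1},r_t,s_t)$ under a behavior policy $\pi_b$ that covers the target policy $\pi$. Let $\rho_t=\pi(a_{t-1}|s_{t-1})/\pi_b(a_{t-1}|s_{t-1})$. For features $\phi(s)\in\mathbb R^d$ and discount factor $\gamma$, put

$$A_t=\rho_t\phi(s_{t-1})\big(\phi(s_{t-1})-\gamma\phi(s_t)\big)^\top,\qquad b_t=\rho_tr_t\phi(s_{t-1}).$$

GTD1 uses $M_t=I$ and GTD2 uses $M_t=\phi(s_{t-1})\phi(s_{t-1})^\top$. Every result below holds for both. Let $A,b,M$ be the means under the stationary law $\mu$ of $X_t$. The target, the noise and its long-run covariance are

$$\theta_*=A^{-1}b,\qquad \varepsilon_t=b_t-A_t\theta_*,\qquad Q=\sum_{j\in\mathbb Z}\mathbb E_\mu[\varepsilon_0\varepsilon_j^\top].$$

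### 2.2 Weakly Identified Problems

Fix a constant $L\ge1$. For $0<\sigma\le1$, let $\mathcal P(\sigma)$ be the class of problems satisfying the following conditions.

**(A1)** The kernel $P$ of $X_t$ satisfies $\sup_x\|P^j(x,\cdot)-\mu\|_{TV}\le Le^{-j/L}$. The initial law is arbitrary.

**(A2)** The dimension $d$ and the norms of $A_t,b_t,M_t,\theta_*$ are at most $L$. Also $M\succeq I/L$ and $Q\succeq I/L$.

**(A3)** The smallest singular value of $A$ is at least $\sigma$.

Let $\mathcal P_0(\sigma)$ be the subclass of correctly specified problems, meaning that $V^\pi=\phi^\top\theta_*$. On this subclass, the Bellman equation makes $\varepsilon_t$ a martingale difference sequence.

## 3 Method

### 3.1 Online Bootstrap With Two Step Sizes

Starting from $\theta_0=y_0=0$, consider the update

$$\theta_t=\theta_{t-1}+\alpha_tW_tA_t^\top y_{t-1},\qquad y_t=y_{t-1}+\beta_tW_t(b_t-A_t\theta_{t-1}-M_ty_{t-1}).\tag{3.1}$$

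The estimator $\bar\theta_n=n^{-1}\sum_{t=1}^n\theta_t$ uses $W_t\equiv1$. A bootstrap replicate $\hat\theta_n$ is the same average with $W_t=\xi_{\lceil t/m\rceil}$. The $\xi_k$ are i.i.d. and independent of the data, with mean one, variance one and $|\xi_k|\le W_{\max}$. With the standard GTD sign convention, the algorithm of Ramprasad et al. is the case

$$\alpha_t=\beta_t=\alpha_0t^{-\eta},\qquad \tfrac12<\eta<1,\qquad m=1.\tag{3.2}$$

We call a deterministic schedule *conventional* if $0<\alpha_t\le\beta_t$ and both $\beta_t$ and $\alpha_t/\beta_t$ are nonincreasing. This includes equal steps and the usual two-time-scale schedules.

The *reversed* schedule has a nominal horizon $N$ and a tuning parameter $\ell\ge3$:

$$\alpha_t=1/\ell,\qquad \beta_t=\ell/N,\qquad m=\lceil\log\ell\rceil.\tag{3.3}$$

Each replicate costs $O(d)$ time per transition and $O(d)$ memory under any of these schedules.

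### 3.2 Confidence Intervals And Uniform Validity

Let $\mathbb P^*$ denote probability given the data. As usual, we ignore Monte Carlo error. The 95% quantile interval for $\nu^\top\theta_*$ runs between the conditional 2.5% and 97.5% quantiles of $\nu^\top\hat\theta_n$. The standard error interval is $\nu^\top\bar\theta_n\pm1.96\,\mathrm{Var}^*(\nu^\top\hat\theta_n)^{1/2}$.

The bootstrap is *uniformly valid* on a sequence of classes if two properties hold uniformly over each class. First,

$$\sup_{\mathcal K\text{ convex}}\big|\mathbb P^*(\hat\theta_n-\bar\theta_n\in\mathcal K)-\mathbb P(\bar\theta_n-\theta_*\in\mathcal K)\big|\to0\quad\text{in probability}.$$

Second, the coverage of both intervals tends to 0.95, uniformly in $\nu\ne0$.

For $d=1$, the bootstrap *fails at level $\tau$* if both intervals have coverage at most $\tau$, and the expected Kolmogorov distance between the two laws above is at least $1-\tau$.

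## 4 Threshold Results

### 4.1 A Three-State Example

The states are $\{1,2,4\}$, with $\phi(s)=s$. From any state, action 0 leads to state 1, and action 1 leads to state 2 or 4 with equal probability. The behavior policy chooses uniformly, and the target policy always chooses action 1. Started in stationarity, the observed states are i.i.d. with probabilities $(\frac12,\frac14,\frac14)$, and $\rho_t=2\cdot\mathbf 1\{s_t\neq1\}$.

For $\sigma\le1/4$ and $0<\delta\le1$, set

$$\gamma=\frac{11+2\sigma}{12},\qquad r_t=-\delta(s_{t-1}-\gamma s_t)+(s_t-3+\omega_t)\mathbf 1\{s_t\ne1\},$$

where the $\omega_t$ are independent fair signs. The first reward term telescopes and the second has mean zero, so $V^\pi(s)=-\delta s$. Using $\mathbb Es_t=2$, $\mathbb Es_t^2=11/2$ and $\mathbb E\rho_ts_t=3$, we find

$$A=\tfrac{11}2-6\gamma=-\sigma,\qquad\theta_*=-\delta,\qquad\varepsilon_t=\rho_ts_{t-1}(s_t-3+\omega_t),\qquad Q=22.$$

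Consecutive transitions share a state. Since $\mathbb E[A_{t+1}\mid s_t]=s_t^2-3\gamma s_t$,

$$\chi:=\mathbb E[A_{t+1}\varepsilon_t]=12-6\gamma\ge6.\tag{4.1}$$

To accommodate large initial steps, we may begin with a deterministic path of $t_0\ge0$ transient states. These have zero features and reward $-\delta(\phi(s_{t-1})-\gamma\phi(s_t))$, and the path ends by drawing $s_{t_0}$ from the stationary law. The iterates do not move during these $t_0$ steps.

Call the resulting problem $\mathcal M(\sigma,\delta,t_0)$. It belongs to $\mathcal P_0(\sigma)$ once $L$ exceeds a constant depending only on $t_0$.

The example first gives a benchmark for all procedures.

**Proposition 4.1.** *Let $L$ exceed a suitable absolute constant, and let $\sigma\le1/4$. Suppose that an interval computed from $n$ transitions covers $\theta_*$ with probability at least 0.9 on every one-dimensional problem in $\mathcal P(\sigma)$. Then on $\mathcal M(\sigma,\delta,0)$, with probability at least 0.7, its length is at least $\frac15\min\{1,1/(\sigma\sqrt n)\}$.*

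Thus valid intervals of vanishing length require $n\sigma^2\to\infty$.

### 4.2 Polynomial Step Sizes

**Theorem 4.2.** *Use the algorithm (3.2), with any $\alpha_0>0$, and put*

$$p(\eta)=\max\left\{\frac2{2\eta-1},\ \frac{2(1+\eta)}{1-\eta}\right\}.$$

*(a) If $n\sigma_n^{p(\eta)}\to\infty$, the bootstrap is uniformly valid on $\mathcal P_0(\sigma_n)$.*

*(b) For every $\tau>0$ there are $\delta$ and $t_0$ with the following property. If $n\sigma_n^{p(\eta)}\to0$, the bootstrap fails at level $\tau$ on $\mathcal M(\sigma_n,\delta,t_0)$ for all large $n$.*

The experiments of Ramprasad et al. use $\eta=3/4$, for which $p=14$. The two branches of $p$ meet when $\eta^2+\eta=1$. The best learning rate is therefore $\eta=(\sqrt5-1)/2$, with $p=4+2\sqrt5\approx8.47$.

### 4.3 Conventional Time Scales

We next allow the steps to depend on $n$ and $\sigma$. We also replace the average, in both the estimator and the replicates, by $\sum_{t=0}^nw_t\theta_t$ for any deterministic probability weights $w_t$. This includes burn-in and the last iterate.

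**Theorem 4.3.** *Let $m=1$.*

*(a) For every $\tau>0$ there is $\delta>0$, depending only on $\tau$ and $W_{\max}$, such that the following holds. Let $\sigma\le\delta/2$ and $t_0<n\le\delta\sigma^{-6}/11$. For all weights and all conventional schedules with $\sum_{t_0<t\le n}\beta_t^2\le\delta^4$, the bootstrap fails at level $\tau$ on $\mathcal M(\sigma,\delta,t_0)$. Moreover,*

$$\mathbb P\Big(\bar\theta_n-\theta_*\ge\min\Big\{\frac\delta4,\frac1{22\,n\sigma^4}\Big\}\Big)\ge1-\tau.\tag{4.2}$$

*(b) If $n\sigma_n^6/\log^4n\to\infty$, take $\alpha_t=\beta_t=(\log n)^2/(n\sigma_n^2)$ and average over $n/2<t\le n$. Then $\sum_{t\le n}\beta_t^2\to0$, and the bootstrap is uniformly valid on $\mathcal P_0(\sigma_n)$.*

The mechanism is as follows. By (4.1), each step moves the parameter by about $\chi\alpha_t\beta_{t-1}$ in a fixed direction, while the restoring rate is only of order $\alpha_t\sigma^2$. Forgetting the initial point requires steps of order at least $1/(n\sigma^2)$. This leaves a bias of order $1/(n\sigma^4)$. The replicates inherit the same bias, so their spread does not reveal it.

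For $\sigma^{-4}\le n\ll\sigma^{-6}$, the error in (4.2) exceeds the asymptotic standard error by a factor of order $(n\sigma^6)^{-1/2}$. Even knowing the asymptotic variance would not repair the intervals.

### 4.4 Reversed Time Scales

**Theorem 4.4.** *Use the schedule (3.3) with $\ell\to\infty$, and let $N/2\le n\le mN$. If $\ell^2/\sqrt{mN}\le\sigma_n\le1$, the bootstrap is uniformly valid on the full class $\mathcal P(\sigma_n)$. Uniformly on this class,*

$$\sqrt n\,Q^{-1/2}A(\bar\theta_n-\theta_*)\Rightarrow\mathcal N(0,I).$$

Given any sequence with $n\sigma_n^2\to\infty$, the choice $N=n$ and $\ell=(n\sigma_n^2)^{1/4}$ satisfies these conditions. For unit $\nu$ the intervals have length $O_p(1/(\sigma_n\sqrt n))$. This matches Proposition 4.1 without a logarithmic loss.

Knowledge of $\sigma$ is not needed. For example, $N=n$ and $\ell=\log n$ cover all $\sigma\ge(\log n)^2/\sqrt n$ at once.

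The horizon need not be known either. Choose a nondecreasing $\ell(t)\ge3$ tending to infinity, and let $t_{k+1}=\lceil\log\ell(t_k)\rceil t_k$. Start a copy with $N=t_k$ and $\ell=\ell(t_k)$ after time $t_{k-1}$, and report it for $t_k\le t<t_{k+1}$. Only two copies run at once, and the reported copy has seen a fraction $1-o(1)$ of the data. Theorem 4.4 applies to it whenever $\sigma\ge\ell(t)^2/\sqrt t$.

## 5 Discussion and Future Work

### 5.1 Scope of the Lower Bounds

Theorems 4.2 and 4.3 concern the recursion (3.1). They do not cover explicit bias corrections, thinning of the trajectory, or schedules that violate the square-sum condition. Proposition 4.1 covers every procedure, but its alternative is misspecified. It establishes optimality on $\mathcal P(\sigma)$, and we do not claim optimality on $\mathcal P_0(\sigma)$.

### 5.2 Accuracy Above the Threshold

Our results are theoretical and keep the dimension and mixing rate bounded. The remainder bound in the proof of Theorem 4.4 is $O((\log\ell)^{7/2}/\sqrt\ell)$. A slowly growing $\ell$ thus covers more problems but gives a slower guarantee. Choosing $\ell$ from the data is a natural next question.

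---

# SUPPLEMENTARY MATERIAL

We write $|\cdot|$ for Euclidean and operator norms, and $\|U\|=(\mathbb E|U|^2)^{1/2}$, with expectation over both data and multipliers. Constants $c,C$ and those implicit in $\lesssim$ may change from line to line. They never depend on $n$ or $\sigma$. Every bound on the iterates applies both to $W_t\equiv1$ and to random multipliers.

Put $D_t=\theta_t-\theta_*$, $Z_t=W_tA_t-A$, and

$$\zeta_t=W_t\varepsilon_t-Z_tD_{t-1}-(W_tM_t-M)y_{t-1}.$$

Then (3.1) becomes

$$D_t=D_{t-1}+\alpha_t(A+Z_t)^\top y_{t-1},\qquad y_t=y_{t-1}+\beta_t(\zeta_t-AD_{t-1}-My_{t-1}).\tag{S.1}$$

The proofs use the martingale decomposition of McLeish (1975), the averaging argument of Polyak and Juditsky (1992), and changes of variable in the style of Konda and Tsitsiklis (2004).

## S1 Auxiliary Lemmas

Let $\mathcal F_t$ be generated by $(X_i,W_i)_{i\le t}$. For a bounded vector or matrix function $f$, let $G_t=W_tf(X_t)-\mathbb E_\mu f$. By (A1),

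$$|\mathbb E[G_t\mid\mathcal F_{t-j}]|\le\psi_j\qquad(0\le j\le t),$$

where $\psi_j=C$ for $j<m$ and $\psi_j=Ce^{-j/L}$ for $j\ge m$. With $\Psi_k=\sum_{j\ge k}\psi_j$, we have $\Psi_0\lesssim m$ and $\sum_k\Psi_k\lesssim m^2$.

**Lemma S1.** *For adapted vectors $U_t$ and deterministic matrices $C_t$,*

$$\Big\|\sum_tC_tG_tU_{t-1}\Big\|\le2\Psi_0\Big(\sum_t|C_t|^2\|U_{t-1}\|^2\Big)^{1/2}+4\sum_t|C_t|\sum_{i=1}^{t-1}\Psi_{t-i}\|U_i-U_{i-1}\|.$$

*Proof.* Write $G_t=\sum_{j=0}^tG_{t,j}$, where $G_{t,j}=\mathbb E[G_t|\mathcal F_{t-j}]-\mathbb E[G_t|\mathcal F_{t-j-1}]$ and the second term is omitted for $j=t$. Then $|G_{t,j}|\le2\psi_j$. Set $U_{-1}=U_0$.

For fixed $j$, the vectors $C_tG_{t,j}U_{t-j-1}$ are orthogonal in $L^2$. Their sum has norm at most $2\psi_j(\sum_t|C_t|^2\|U_{t-j-1}\|^2)^{1/2}$. Replace $U_{t-j-1}$ by $U_{t-1}$, both in the sum and in this bound. Each replacement costs at most

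$$2\psi_j\sum_t|C_t|\sum_{i=\max(1,t-j)}^{t-1}\|U_i-U_{i-1}\|.$$

Summing over $j$ proves the claim. ∎

**Lemma S2.** *For $0<\kappa\le1$, let $\bar A_\kappa=\begin{pmatrix}0&A^\top\\-A&-\kappa M\end{pmatrix}$. For any finite collection of positive steps $h_i$,*

$$\Big|\prod_i(I+h_i\bar A_\kappa)\Big|\le C\exp\Big(-\frac{c\kappa\sigma^2}{\sigma^2+\kappa^2}\sum_ih_i+C\sum_ih_i^2\Big).$$

*Proof.* Let $K=A(A^\top A+\kappa^2I)^{-1}$ and $H=A^\top K$. The singular value decomposition of $A$ gives

$$|K|\le\frac1{2\kappa},\qquad KA^\top\preceq I,\qquad\kappa^2K^\top K\preceq H,\qquad H\succeq\frac{\sigma^2}{\sigma^2+\kappa^2}I.$$

Put $c_0=1/(L(2+L^2))$ and $V(D,y)=|D|^2+|y|^2+2c_0\kappa y^\top KD$. This form is within a factor of two of $|D|^2+|y|^2$. Its derivative in the direction $\bar A_\kappa(D,y)$ is

$$-2\kappa y^\top My+2c_0\kappa\big(y^\top KA^\top y-D^\top HD-\kappa y^\top MKD\big)\le-c_0\kappa\big(|y|^2+D^\top HD\big),$$

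where we used $2|\kappa y^\top MKD|\le L^2|y|^2+D^\top HD$. A step of size $h$ therefore multiplies $V$ by at most $1-ch\kappa\sigma^2/(\sigma^2+\kappa^2)+Ch^2$. ∎

**Lemma S3.** *Suppose that $m^3/n\to0$, and that either $m\to\infty$ or the problems are correctly specified. Suppose also that, uniformly over the class and for both choices of $W$,*

$$\mathcal R_n:=n^{-1/2}\Big\|A\sum_{t=1}^nD_t-\sum_{t=1}^nW_t\varepsilon_t\Big\|\to0.$$

*Then the bootstrap is uniformly valid, and $\sqrt nQ^{-1/2}A(\bar\theta_n-\theta_*)\Rightarrow\mathcal N(0,I)$ uniformly.*

*Proof.* It suffices to treat an arbitrary sequence of problems. After passing to a subsequence, $d$ is constant and $Q\to Q_\infty\succ0$.

By (A1), the Poisson equation for $\varepsilon$ has a uniformly bounded solution. Hence $\sum_t\varepsilon_t$ differs by $O(1)$ from a martingale with bounded increments. Their conditional covariances are bounded functions of the chain with stationary mean $Q$. By Lemma S1, the average of these covariances converges to $Q_\infty$. The martingale central limit theorem gives $n^{-1/2}\sum_t\varepsilon_t\Rightarrow\mathcal N(0,Q_\infty)$.

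Let $S_k$ be the sum of $\varepsilon_t$ over block $k$, so that $|S_k|\lesssim m$. Put $\hat Q=n^{-1}\sum_kS_kS_k^\top$. By (A1), each entry of $\hat Q$ has variance $O(m^3/n)$. In stationarity a full block has covariance $mQ+O(1)$, and exactly $mQ$ under correct specification. The initial law and the last block contribute $O(m^2/n)$ to $\mathbb E\hat Q$. Thus $\hat Q\to Q_\infty$ in probability.

Conditionally on the data, $n^{-1/2}\sum_k(\xi_k-1)S_k$ has covariance $\hat Q$ and independent summands of size $O(m/\sqrt n)$. Lindeberg's theorem applies. This vector differs from $\sqrt nA(\hat\theta_n-\bar\theta_n)$ by $o(1)$ in $L^2$. The conditional law and covariance of the latter therefore converge in probability to $\mathcal N(0,Q_\infty)$ and $Q_\infty$.

Weak convergence to a nondegenerate Gaussian is uniform over convex sets (Ranga Rao, 1962), and invertible linear maps preserve convexity. This proves the first part of uniform validity. For the intervals, project on $A^{-\top}\nu/|A^{-\top}\nu|$ along a convergent subsequence and use the symmetry of the Gaussian limit. ∎

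## S2 Proofs for Section 4.1

### Proof of Proposition 4.1

Let $x=\min\{\sigma,n^{-1/2}\}/10$, and change the mean of $\omega_t$ to $x$. This leaves $A$ unchanged and increases $b$ by $2x$. Hence $\theta_*$ moves by $2x/\sigma\le1/5$. The centered signs alone contribute $11(1-x^2)$ to $Q$, so the new problem belongs to $\mathcal P(\sigma)$.

The Kullback–Leibler divergence between the two data laws is at most $-\frac n2\log(1-x^2)\le nx^2$. By Pinsker's inequality, their total variation distance is at most 0.1. Under the original law, the interval thus contains both targets with probability at least $1-0.1-0.1-0.1$. ∎

### The Drift in the Example

In the rest of this section, $m=1$ and constants depend only on $W_{\max}$. We restart the clock at $t_0$ and merge the weights of the earlier iterates into $w_0$. We may therefore take $t_0=0$.

Assume that the schedule is conventional, that $\sum_t\beta_t^2\le\delta^4$ and $\sigma\le\delta/2$, and that $\delta$ is sufficiently small. Recall that $M\in\{1,11/2\}$. Define

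$$q_t=\frac{\alpha_t}{\beta_t},\qquad k_t=\frac{2q_tA}{M+\sqrt{M^2-4q_t\sigma^2}},\qquad\lambda_t=\beta_tk_tA,$$

with $k_0=k_1$ and $\beta_0=\beta_1$. The sequence $k_t$ is monotone, and

$$|k_t|\le2q_t\sigma,\qquad\alpha_t\sigma^2/6\le\lambda_t\le2\alpha_t\sigma^2\le\beta_t/2\le1/4.$$

Put $g_i=\sum_{t=i}^nw_t\prod_{j=i+1}^t(1-\lambda_j)$. These numbers lie in $[0,1]$ and satisfy

$$g_{t-1}\ge(1-\lambda_t)g_t,\qquad\sum_{t=1}^n\lambda_tg_t=1-g_0.\tag{S.2}$$

Finally, set $D^w=\sum_tw_tD_t$ and

$$\Delta=\delta g_0+\chi\sum_{t=2}^n\alpha_t\beta_{t-1}g_t,\qquad R=\sum_{t=1}^n\big[g_t(1-\lambda_t)(k_t-k_{t-1})y_{t-1}-w_tk_ty_t\big].$$

The drift $\Delta$ is deterministic, and it is the same for the estimator and the replicates.

**Lemma S4.** *Under these conditions,*

$$\|D^w-\Delta-R\|\lesssim\sqrt\delta\,\Delta+\sigma\Big(\sum_t\alpha_t^2g_t^2\Big)^{1/2}.\tag{S.3}$$

*If $\Delta\ge\sigma^2/\delta$, then also*

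$$\|D^w-\Delta\|\lesssim\sqrt\delta\,\Delta.\tag{S.4}$$

*Proof.* Since $Ak_t^2-Mk_t+q_tA=0$, the variable $u_t=D_t+k_ty_t$ satisfies

$$u_t=(1-\lambda_t)\big(u_{t-1}+(k_t-k_{t-1})y_{t-1}\big)+\alpha_tZ_ty_{t-1}+k_t\beta_t\zeta_t,\qquad u_0=\delta.$$

Unrolling and averaging gives

$$D^w=\delta g_0+\sum_tg_t\big(\alpha_tZ_ty_{t-1}+k_t\beta_t\zeta_t\big)+R.\tag{S.5}$$

*Step 1: moments.* Let $\Lambda=\max_{t\le n}(\|D_t\|+\|y_t\|)$. The increments of $D_t$ and $y_t$ have norm $O(\beta_t(1+\Lambda))$. Since $(X_t,W_t)$ is independent of $\mathcal F_{t-2}$, Lemma S1 holds with $\psi_j=0$ for $j\ge2$. Together with Cauchy–Schwarz, it gives, for deterministic $c_t$,

$$\Big\|\sum_tc_t\zeta_t\Big\|+\Big\|\sum_tc_tZ_ty_{t-1}\Big\|\lesssim(1+\Lambda)\Big(\sum_tc_t^2\Big)^{1/2}.\tag{S.6}$$

Define $v_0=0$ and $v_t=(1-\beta_t)v_{t-1}+\beta_t^2$, so that $v_t\le\delta^4$. Unroll the recursions for $y_t$ and $u_t$, using $0\le1-M\beta_t\le1-\beta_t$ and $\sum_t|k_t-k_{t-1}|\le2\sigma$. This gives

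$$\|y_t\|\lesssim\sigma\Lambda+(1+\Lambda)\sqrt{v_t},\qquad\|u_t\|\lesssim\delta+\sigma\Lambda+(1+\Lambda)\delta^2.$$

Thus $\Lambda\lesssim\delta+\delta\Lambda$. For small $\delta$, it follows that $\Lambda\lesssim\delta$ and $\|y_t\|^2\lesssim\sigma^2+v_t$.

*Step 2: extracting the drift.* We have $y_0=0$, and for $t\ge2$,

$$Z_ty_{t-1}=Z_ty_{t-2}+\beta_{t-1}Z_tW_{t-1}\varepsilon_{t-1}-\beta_{t-1}Z_tW_{t-1}(A_{t-1}D_{t-2}+M_{t-1}y_{t-2}).$$

The first terms are martingale differences along even times and along odd times. The variables $Z_tW_{t-1}\varepsilon_{t-1}$ are bounded and 2-dependent, with mean $\chi$. The last term has norm $O(\delta\beta_{t-1})$. Since $v_{t-2}\le2v_{t-1}$ and $\beta_{t-1}^2\le v_{t-1}$, equations (S.5) and (S.6) yield

$$\|D^w-\Delta-R\|\lesssim\delta\Delta+\Big(\sum_t\alpha_t^2g_t^2(\sigma^2+v_{t-1})\Big)^{1/2}.\tag{S.7}$$

*Step 3: comparing fluctuations with the drift.* Monotonicity of $\beta_t$ and the bound $g_1\le2g_0$ give

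$$\sum_t\alpha_t^2g_t\le\sum_t\alpha_t\beta_tg_t\le\Delta.\tag{S.8}$$

By (S.2), $\beta_tg_t\le\beta_{t-1}g_{t-1}+2\sigma^2\alpha_t\beta_tg_t$. Summing gives $\beta_tg_t\le\delta^2g_0+2\sigma^2\Delta\le2\delta\Delta$.

Next, $1-\beta_t\le(1-\beta_t/2)(1-\lambda_t)$, so

$$v_tg_t\le(1-\beta_t/2)v_{t-1}g_{t-1}+2\delta\Delta\beta_t.$$

By induction, $v_tg_t\le4\delta\Delta$, and hence $v_{t-1}g_t\le8\delta\Delta$. With (S.8), this shows that $\sum_t\alpha_t^2g_t^2v_{t-1}\le8\delta\Delta^2$. Substitution in (S.7) proves (S.3).

*Step 4: the term $R$.* We have $g_t\|y_{t-1}\|\lesssim\sigma+\sqrt\Delta$. Also, because $q_t$ is nonincreasing and $\lambda_t\le\beta_t$,

$$\sum_{t\ge1}w_tq_tv_t\le\sum_iq_i\beta_i^2g_i\le\Delta.$$

These bounds and Jensen's inequality give $\|R\|\lesssim\sigma^2+\sigma\sqrt\Delta$. By (S.8), the last term of (S.3) is at most $\sigma\sqrt\Delta$. Both are $O(\sqrt\delta\Delta)$ when $\sigma^2\le\delta\Delta$. ∎

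**Lemma S5.** *If (S.4) holds for the estimator and the replicate, then the bootstrap fails at level $C\delta$, and $\mathbb P(\bar\theta_n-\theta_*\le\Delta/2)\le C\delta$.*

*Proof.* The last claim is Chebyshev's inequality.

The quantile interval can cover only if $\mathbb P^*(\hat\theta_n\le\theta_*)\ge0.025$. This conditional probability has mean $O(\delta)$, so Markov's inequality applies.

The standard error interval can cover only if $\bar\theta_n-\theta_*\le\Delta/2$ or $\mathrm{Var}^*(\hat\theta_n)\ge\Delta^2/16$. The conditional variance has mean $O(\delta\Delta^2)$, so both events have probability $O(\delta)$.

Finally, $\mathbb P(\hat\theta_n-\bar\theta_n>\Delta/2)=O(\delta)$. Comparing the two distribution functions at $\Delta/2$ gives the bound on the Kolmogorov distance. ∎

## S3 Proofs for Section 4.2

### Proof of Theorem 4.2(a)

*Step 1: a first moment bound.* Let $\Theta_t=(D_t,y_t)$ and $\Lambda=\max_{t\le n}\|\Theta_t\|$. Then $\|\Theta_t-\Theta_{t-1}\|\lesssim\alpha_t(1+\Lambda)$. Also $\alpha_i\le(1+t-i)\alpha_t$ for $i\le t$. Lemma S1 therefore gives

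$$\Big\|\sum_tC_tZ_t^\top y_{t-1}\Big\|+\Big\|\sum_tC_t(\zeta_t-W_t\varepsilon_t)\Big\|\lesssim\Big(\sum_t|C_t|^2\|\Theta_{t-1}\|^2\Big)^{1/2}+(1+\Lambda)\sum_t|C_t|\alpha_t.\tag{S.9}$$

Since $\sum_t\alpha_t^2<\infty$, these two sums and $\sum_tC_tW_t\varepsilon_t$ all have norm $O((1+\Lambda)(\sum_t|C_t|^2)^{1/2})$.

Unroll (S.1) from a fixed time $t_1$, and use Lemma S2 with $\kappa=1$. This gives

$$\Lambda\le C(t_1)+C(1+\Lambda)\Big(\sum_{t>t_1}\alpha_t^2\Big)^{1/2}.$$

Taking $t_1$ to be a large constant shows that $\Lambda\lesssim1$.

Write $e_t=\exp(-c\sigma^2t\alpha_t)$. For $c\sigma^2\le\lambda\le C$, put $\Gamma_{i,t}=\exp(-\lambda\sum_{i<j\le t}\alpha_j)$. Then $\lambda\alpha_i\Gamma_{i,t}\lesssim\Gamma_{i,t}-\Gamma_{i-1,t}$, and $\Gamma_{i,t}\le e_t$ for $i\le t/2$. Splitting the sum at $t/2$ gives

$$\sum_{i\le t}\alpha_i^2\Gamma_{i,t}\lesssim e_t+\alpha_t/\sigma^2.$$

Unrolling (S.1) from time zero now yields

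$$\|\Theta_t\|\lesssim e_t+\sqrt{\alpha_t}/\sigma.\tag{S.10}$$

*Step 2: the slow variable.* Put $z_t=M^{1/2}A^{-\top}D_t+M^{-1/2}y_t$. By (S.1),

$$M^{1/2}\frac{z_t-z_{t-1}}{\alpha_t}=-AD_{t-1}+\zeta_t+MA^{-\top}Z_t^\top y_{t-1}.\tag{S.11}$$

The symmetric matrix $S=M^{-1/2}AA^\top M^{-1/2}$ has eigenvalues in $[\sigma^2/L,L^3]$. In terms of $S$, equation (S.11) reads

$$z_t=(I-\alpha_tS)z_{t-1}+\alpha_t\big(SM^{-1/2}y_{t-1}+M^{-1/2}\zeta_t+M^{1/2}A^{-\top}Z_t^\top y_{t-1}\big).$$

Project on an eigenvector of $S$ with eigenvalue $\lambda$, and unroll. We have $|\prod_{i<j\le t}(1-\lambda\alpha_j)|\lesssim\Gamma_{i,t}$. Split each sum at $t/2$, and apply (S.9) and (S.10).

The initial value contributes $O(e_t/\sigma)$. Each of the first two forcing terms contributes $O(e_t+\sqrt{\alpha_t}/\sigma)$. The third contributes at most a constant times

$$\frac1\sigma\Big[\Big(\sum_{i\le t}\alpha_i^2\Gamma_{i,t}^2\|\Theta_{i-1}\|^2\Big)^{1/2}+\sum_{i\le t}\alpha_i^2\Gamma_{i,t}\Big]\lesssim\frac{e_t}\sigma+\frac{\alpha_t}{\sigma^3}.$$

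Consequently,

$$\|z_t\|\lesssim e_t/\sigma+\sqrt{\alpha_t}/\sigma+\alpha_t/\sigma^3.\tag{S.12}$$

*Step 3: averaging.* Let $T=\sigma^{-2/(1-\eta)}$, so that $e_t=\exp(-c(t/T)^{1-\eta})$. Then

$$\sum_te_t^2\lesssim T,\qquad\sup_tt^\eta e_t+\sum_tt^{\eta-1}e_t\lesssim T^\eta=\sigma^2T.$$

Summation by parts and (S.12) give

$$\Big\|\sum_{t\le n}\frac{z_t-z_{t-1}}{\alpha_t}\Big\|\lesssim\sigma T+\frac{n^{\eta/2}}\sigma+\frac{\log n}{\sigma^3}.$$

By (S.9) and (S.10), the sums of $\zeta_t-W_t\varepsilon_t$ and of $MA^{-\top}Z_t^\top y_{t-1}$ have norm at most

$$C\sigma^{-1}\big(\sqrt T+n^{(1-\eta)/2}/\sigma+n^{1-\eta}\big).$$

Now sum (S.11). Replacing $\sum_tD_{t-1}$ by $\sum_tD_t$ costs $O(1)$. With

$$x_1=\frac{\sigma T}{\sqrt n},\qquad x_2=\frac{n^{1/2-\eta}}\sigma,\qquad x_3=\frac{\log n}{\sigma^3\sqrt n},$$

we obtain

$$\mathcal R_n\lesssim x_1+x_2+x_3+(x_1x_3)^{(1-\eta)/2}+\sqrt{x_1x_3}+\sqrt{x_2x_3}.$$

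Observe that

$$x_1=\big(n\sigma^{2(1+\eta)/(1-\eta)}\big)^{-1/2},\qquad x_2=\big(n\sigma^{2/(2\eta-1)}\big)^{1/2-\eta}.\tag{S.13}$$

Both tend to zero when $n\sigma^{p(\eta)}\to\infty$. So does $x_3$, because $p(\eta)>6$. Lemma S3 completes the proof. ∎

### Proof of Theorem 4.2(b)

Choose $\delta$ small in terms of $\tau$ and $W_{\max}$. Then choose $t_0$ with $\sum_{t>t_0}\alpha_t^2\le\delta^4$. By Lemma S5, it suffices to establish (S.4) for large $n$, with a constant depending only on $W_{\max}$. All other constants below may depend on $\alpha_0,\eta,\delta,t_0$.

The hypothesis forces $\sigma\to0$. After the clock is restarted, $\lambda_t\asymp\sigma^2t^{-\eta}$, and $w_t=1/n$ for $1\le t\le n-t_0$.

If $n\le4T$, then $\sum_t\lambda_t\lesssim1$. Hence $g_0\gtrsim1$, so $\Delta\ge\sigma^2/\delta$ for large $n$, and Lemma S4 applies.

Suppose now that $n>4T$. Then $n^\eta/\sigma^2\le n$. We claim that

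$$g_0\gtrsim\frac Tn,\qquad g_i\gtrsim\frac{n^{\eta-1}}{\sigma^2}\ \text{ for }\ \frac n4\le i\le\frac n2,\qquad g_i\lesssim\frac{T+i^\eta/\sigma^2}n\ \text{ for }\ i\ge1.$$

The first bound holds because $\prod_{j\le t}(1-\lambda_j)\gtrsim1$ for $t\le T$. The second holds because $\prod_{i<j\le t}(1-\lambda_j)\gtrsim1$ for $i\le t\le i+n^\eta/(4\sigma^2)$. For the third, bound the product by $e^{-cx}$ with $x=\sigma^2(t^{1-\eta}-i^{1-\eta})$. Then compare the sum with an integral, using $dt\asymp\sigma^{-2}t^\eta\,dx$ and $t\lesssim i+Tx^{1/(1-\eta)}$.

The first two bounds give $\Delta\gtrsim T/n+n^{-\eta}/\sigma^2$. By (S.13), it follows that $\sigma\sqrt n\,\Delta\gtrsim x_1+x_2\to\infty$. The third bound then gives

$$\sigma\Big(\sum_t\alpha_t^2g_t^2\Big)^{1/2}\lesssim\frac{\sigma T}n+\frac1{\sigma\sqrt n}=o(\Delta).$$

It remains to bound $R$. Here $k_t\equiv k$, so $R=-kn^{-1}\sum_ty_t$ with $|k|\le2\sigma$. On the original clock, (S.1) gives

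$$M\sum_ty_{t-1}=-A\sum_tD_{t-1}+\sum_t\zeta_t-\sum_t\frac{y_t-y_{t-1}}{\alpha_t}.$$

Step 1 of the preceding proof made no assumption relating $n$ and $\sigma$. It shows that the second sum on the right has norm $O(\sqrt n)$. By (S.10) and summation by parts, the third has norm $O(T^\eta+n^{\eta/2}/\sigma)=O(T+\sqrt n)$. Therefore

$$\|R\|\lesssim\sigma^2\|D^w\|+\sigma/\sqrt n+\sigma T/n\le\sigma^2\|D^w-\Delta\|+o(\Delta).$$

Substitute these bounds in (S.3) and absorb the term $\sigma^2\|D^w-\Delta\|$. This gives $\|D^w-\Delta\|\le(C\sqrt\delta+o(1))\Delta$, where $C$ is the constant of (S.3). ∎

## S4 Proofs for Sections 4.3 and 4.4

### Proof of Theorem 4.3

(a) If $g_0\ge1/2$, then $\Delta\ge\delta/2$. Otherwise (S.2) gives $\sum_{t\ge2}\lambda_tg_t\ge1/4$, and hence $\sum_{t\ge2}\alpha_tg_t\ge1/(8\sigma^2)$. Since $\beta_{t-1}\ge\alpha_t$ and $g_t\le1$, Cauchy–Schwarz gives

$$\Delta\ge6\sum_{t\ge2}(\alpha_tg_t)^2\ge\frac6{64\,n\sigma^4}\ge\frac1{11\,n\sigma^4}.$$

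In either case, the hypotheses imply $\Delta\ge\sigma^2/\delta$. Lemmas S4 and S5 prove both claims once $C\delta\le\tau$.

(b) Write $h=(\log n)^2/(n\sigma^2)$. Then $nh^2=\log^4n/(n\sigma^4)\to0$. Steps 1 and 2 in the proof of Theorem 4.2(a) used only square summability and the comparability of nearby steps. They therefore apply with $\alpha_t\equiv h$ for $t\le n$, taking $t_1=0$.

For $t\ge\lfloor n/2\rfloor$, we have $e_t\le\exp(-c\log^2n)$. Sum (S.11) over $n/2<t\le n$, where its left side telescopes. By (S.9), (S.10) and (S.12), the remainder divided by $\sqrt n$ is at most a constant times

$$\frac{\sqrt h/\sigma+h/\sigma^3}{h\sqrt n}+\frac{\sqrt h}{\sigma^2}+\frac{h\sqrt n}\sigma+o(1)\lesssim\frac1{\log n}+\frac{\log^2n}{\sigma^3\sqrt n}+o(1)\to0.$$

Apply Lemma S3 to the second half of the sample. ∎

### Proof of Theorem 4.4

Put $h=N^{-1/2}$, $\kappa=\ell/\sqrt N$ and $Y_t=y_t/\kappa$. The hypotheses give $\kappa/\sigma\le\sqrt m/\ell\le1$ and $2^{-1/2}\le h\sqrt n\le\sqrt m$. In these variables, (S.1) becomes

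$$D_t-D_{t-1}=h(A+Z_t)^\top Y_{t-1},\qquad Y_t-Y_{t-1}=h(\zeta_t-AD_{t-1}-\kappa MY_{t-1}).\tag{S.14}$$

The mean matrix is $\bar A_\kappa$. Since $\kappa\le\sigma$ and $\ell\to\infty$, Lemma S2 gives $|(I+h\bar A_\kappa)^t|\lesssim e^{-c\ell t/N}$. This contraction rate does not depend on $\sigma$.

Now let $\Theta_t=(D_t,Y_t)$ and $\Lambda=\max_{t\le n}\|\Theta_t\|$. The increments of $\Theta_t$ have norm $O(h(1+\Lambda))$. Unroll (S.14) and apply Lemma S1 with $C_i=h(I+h\bar A_\kappa)^{t-i}$. Both $\sum_i|C_i|^2$ and $h\sum_i|C_i|$ are $O(1/\ell)$, so

$$\|\Theta_t\|\lesssim e^{-c\ell t/N}+(1+\Lambda)\big(m/\sqrt\ell+m^2/\ell\big).$$

Since $m^2/\ell\to0$, we conclude that $\Lambda\lesssim1$ and

$$\varrho:=\|\Theta_n\|+\Big(\frac1n\sum_{t<n}\|\Theta_t\|^2\Big)^{1/2}\lesssim\frac m{\sqrt\ell}.$$

Summing the two equations in (S.14) gives

$$A\sum_tD_{t-1}-\sum_tW_t\varepsilon_t=-\frac{Y_n}h-\sum_tZ_tD_{t-1}-\kappa\sum_t(W_tM_t-M)Y_{t-1}-\kappa M\sum_tY_{t-1},$$

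$$\sum_tY_{t-1}=A^{-\top}\Big(\frac{D_n-D_0}h-\sum_tZ_t^\top Y_{t-1}\Big).$$

We have $\|Y_n\|/h\lesssim\sqrt n\,\varrho$. Because $\|D_t-D_{t-1}\|\lesssim h\|\Theta_{t-1}\|$, Lemma S1 gives

$$\Big\|\sum_tZ_tD_{t-1}\Big\|\lesssim(m\sqrt n+m^2hn)\varrho\lesssim m^{5/2}\sqrt n\,\varrho.$$

Because $\|Y_t-Y_{t-1}\|\lesssim h$, the same lemma bounds the norms of $\sum_t(W_tM_t-M)Y_{t-1}$ and $\sum_tZ_t^\top Y_{t-1}$ by $Cm^{5/2}\sqrt n$. Hence $\|\sum_tY_{t-1}\|\lesssim m^{5/2}\sqrt n/\sigma$.

Replacing $\sum_tD_{t-1}$ by $\sum_tD_t$ again costs $O(1)$. Uniformly on $\mathcal P(\sigma)$, we therefore have

$$\mathcal R_n\lesssim m^{5/2}\Big(\varrho+\frac\kappa\sigma\Big)\lesssim\frac{m^{7/2}}{\sqrt\ell}\to0.$$

Finally, $m\to\infty$, and $\ell^4\le mN$ implies $m^3/n\to0$. Lemma S3 completes the proof. ∎
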